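# The Complexity of Implicit Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit policies, which act by minimizing an energy, can represent discontinuous and set-valued experts. We study when they can learn them efficiently. We analyze one untuned algorithm, stochastic gradient descent on the InfoNCE loss with a fixed kernel, and allow the demonstrator to choose among valid actions arbitrarily. The algorithm learns in polynomial time a smooth expert for which squared-loss training of any explicit architecture, with inexact gradients, takes exponential time. It learns every set-valued expert that depends on a few simple features. It needs only quasi-polynomial time when the expert issues a semialgebraic, possibly discontinuous, command in a task space. Our main result is a dichotomy for experts that switch among finitely many sets of valid actions. If every connected cluster of overlapping sets has a common action, quasi-polynomial time suffices. Otherwise every statistical query learner needs exponential time.

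## 1 Introduction

Behavioral cloning fits a policy to demonstrated pairs of observations $x$ and actions $y$. Florence et al. [1] found that the first of the two policy forms

$$\hat y=\arg\min_y E_\theta(x,y),\qquad\qquad \hat y=F_\theta(x)$$

often works much better than the second, and attributed this to discontinuous and multi-valued experts. They proved that every set-valued expert has an energy whose minimizers lie near its graph. They also noted that training is not thereby guaranteed to find such an energy. Later work showed that their objective, with non-uniform counter-examples, is biased as a density estimator [2, 3]. Which experts can the method learn, and at what cost?

Our answers are summarized below. Here $m$ is the observation dimension, $\varepsilon$ is the error and $\gamma$ is the allowed distance to the graph.

| Expert | Implicit training | Lower bound |
|---|---|---|
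| A smooth single-valued family (Thm. 1) | $\mathrm{poly}(m)$ | $2^{\Omega(m)}$ for explicit squared-loss training |
| Any set-valued map of a few features (Thm. 2) | $\exp(O(\gamma^{-1}\log\frac1\varepsilon))$ | $\exp(\Omega(\gamma^{-1}))$ for statistical queries, at $\varepsilon\asymp\sqrt\gamma$ |
| Semialgebraic task-space command (Thm. 3) | $\exp(\mathrm{polylog}\frac1\varepsilon)$ | exponential for explicit models on fixed features |
| Switching among valid sets (Thm. 4) | quasi-polynomial if each cluster has a common action | otherwise exponential for statistical queries |

Discontinuities and multiple valid actions can therefore be handled together in quasi-polynomial time. Exponential hardness comes from valid sets that partly overlap.

**Paper Organization.** Sec. 2 fixes the algorithm and Sec. 3 compares it with explicit models. Sec. 4 states the general results and Sec. 5 explains their mechanism. Secs. 6 and 7 discuss earlier work and conclude. All proofs are in the Appendix.

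## 2 Background: Training, Inference and Model Size

Observations lie in a subset $X$ of the unit ball of $\mathbb R^m$, and actions lie in $Y=[-1,1]^n$. The energy is $E_\theta=\langle\theta,\phi\rangle$, where $\phi$ is the feature map of the kernel

$$\langle\phi(x,y),\phi(x',y')\rangle=\frac1{2-\langle x,x'\rangle}\prod_{i=1}^n\frac{2+\min(y_i,y_i')}{3}.$$

**The algorithm (IBC).** Start from $\theta_1=0$. In round $t$:

1. Observe $x_t$ and predict $\hat y_t\in\arg\min_{y\in Y}E_{\theta_t}(x_t,y)$.
2. Receive a demonstrated action $y_t$.
3. Choose counter-examples $\tilde y^1,\dots,\tilde y^K$, with $\tilde y^1=\hat y_t$ and the others arbitrary.
4. Take a gradient step, with learning rate 1, on the InfoNCE loss
$$\log\Big(1+\sum_{j=1}^K e^{E_\theta(x_t,y_t)-E_\theta(x_t,\tilde y^j)}\Big).$$

We treat $n$ and $K$ as constants. Then $T$ rounds, with exact minimization, take $m\,T^{O(n)}$ operations (App. B.1).

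Our upper bounds hold for every sequence of valid demonstrations, including adaptively chosen ones. For i.i.d. demonstrations they also bound the expected test error of the policy from a uniformly random round.

**Size.** For smooth $h$ on $Y$, let $\|h\|=\sum_{S\subseteq[n]}\sup_Y|\partial_Sh|$, where $\partial_S=\prod_{i\in S}\partial_i$. A function has *size at most $b$* if it is a finite sum

$$H(x,y)=\sum_j\langle T_j,x^{\otimes k_j}\rangle h_j(y),\qquad \max_jk_j+\log\Big(1+\sum_j\|T_j\|_F\|h_j\|\Big)\le b.$$

A linear form $\langle v,x\rangle$ with $|v|\le1$ has size at most 2 in every dimension. For a polynomial in a fixed number of variables, size means its degree plus $\log(1+\text{sum of absolute coefficients})$. Throughout, $b\ge1$ and $0<\varepsilon<1/3$.

**Statistical queries.** A statistical query (SQ) learner [19] sees the demonstrations through $N$ adaptively chosen expectations of functions $X\times Y\to[-1,1]$. Each is answered with an adversarial error of at most $\xi$. This covers training on any per-example loss with bounded, inexact population gradients, including mixture density and diffusion losses.

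All our lower bounds use $x=a/\sqrt m$ with $a$ uniform on $\{\pm1\}^m$, and an unknown vector $s\in\{\pm1\}^m$.

## 3 Learning with Implicit vs. Explicit Models

The choice of policy form can matter exponentially even when the expert is smooth and single-valued.

**Theorem 1.** *Let $m$ be odd, put $u=\langle s,a\rangle$, and let the expert be*
$$f_s(x)=\frac{2+u/m}{3}\cos\frac{\pi u}{4}.$$

*(a) For every $s$ and every $T\ge\mathrm{poly}(m/\varepsilon)$, IBC has $|\hat y_t-f_s(x_t)|<\varepsilon$ in all but $\varepsilon T$ of the first $T$ rounds.*

*(b) Let $s$ be uniform. Suppose an explicit policy lies in a linear space of dimension at most $2^m/9$ chosen independently of $s$. Then its expected mean squared error is at least $1/9$.*

*(c) Let $s$ be uniform. Suppose an explicit policy $F_\theta$ of any architecture accesses the data through $N$ partial derivatives of $\frac12\|F_\theta-f_s\|_{L^2}^2$. Each may have an error of up to $\xi\|\partial_iF_\theta\|_{L^2}$, where $\xi\le1/4$. If $N+1\le\xi^22^{m-1}$, the errors can be chosen so that the final mean squared error is at least $1/9$ with probability at least $1/2$.*

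Part (b) covers fixed features and kernel regression with any loss. Part (c) allows feature learning. The implicit model succeeds because an action determines $u$, so checking a proposed action only requires a quadratic function of the observation.

## 4 Policy Learning Results

**Arbitrary set-valued experts.** Training attains the graph-distance guarantee of [1, Thm. 2] on most rounds. The algorithm is not told the features $z$.

**Theorem 2.** *Let $F$ be any set-valued map from $[-1,1]^r$ to $Y$. Let $z:X\to[-1,1]^r$ have coordinates of size at most $b$, and suppose $y_t\in F(z(x_t))$ for all $t$. There is $C=C(r,n,K)$ such that, for $0<\gamma<1$ and*
$$T\ge\exp\big(Cb\,\gamma^{-1}\log(1/\varepsilon)\big),$$
*the point $(z(x_t),\hat y_t)$ is within $\gamma$ of the graph of $F$ in all but $\varepsilon T$ of the first $T$ rounds.*

**Task-space experts.** Much faster learning is possible when the valid actions are the solutions of
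$$\Phi(x,y)=g(z(x)).$$
Here $\Phi$ is a smooth task map and $g$ is a semialgebraic command, which may involve branching, maxima, quotients and roots. The choice $\Phi=y$ gives single-valued experts. If $\Phi$ is the forward kinematics of a redundant arm, each command has many valid actions, and the demonstrator may select among them by any rule.

**Theorem 3.** *Let $g:[-1,1]^r\to[-1,1]^q$ be semialgebraic, and let $\Delta$ be a polynomial that vanishes at every discontinuity of $g$. There is $C=C(g,\Delta,n,K)$ with the following property. Let $z:X\to[-1,1]^r$ and $\Phi:X\times Y\to[-1,1]^q$ have coordinates of size at most $b$. Suppose $\Phi(x_t,y_t)=g(z(x_t))$ for all $t$. Then*
$$\frac1T\sum_{t=1}^T\Delta(z(x_t))^2\,\big|\Phi(x_t,\hat y_t)-g(z(x_t))\big|_1\le\varepsilon\qquad\text{for all }T\ge\exp\big(Cb\log^C(1/\varepsilon)\big).$$

A nonzero $\Delta$ always exists, and $\Delta=1$ is allowed for continuous $g$. The algorithm knows none of $g,\Delta,z,\Phi$. No margin is assumed: any number of demonstrations may lie on or near the switching surfaces.

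Explicit models on fixed features cannot match this rate.

**Proposition 3.1.** *For even $m$, let $f_s=\mathbf 1\{|z_1|<|z_2|\}$, where $z_1=\langle s,a\rangle/m$ and $z_2=1/m$. A linear space that approximates every $f_s$ with mean squared error at most $1/(8m)$ has dimension $2^{\Omega(m)}$.*

For these experts, $\Delta=z_1^2-z_2^2$ satisfies $|\Delta|\ge m^{-2}$ at every observation. Theorem 3 therefore reaches that error in $\exp(\mathrm{polylog}\,m)$ rounds.

**Switching experts.** Fix nonempty compact sets $A_1,\dots,A_p\subseteq Y$, called *modes*. A switching expert accepts the actions in $A_{\sigma(z(x))}$, where $\sigma:[-1,1]^r\to\{1,\dots,p\}$ is semialgebraic. Join two modes by an edge if they intersect. Call the family *resolvable* if the modes in each connected component have a common point.

**Theorem 4 (Dichotomy).**

*(a) Suppose the family is resolvable. Fix $\sigma$ and a polynomial $\Delta$ vanishing at its discontinuities, and let the coordinates of $z$ have size at most $b$. Fix a common point of each component, replace each demonstrated action by the point of its component, and run IBC. For $T\ge\exp(Cb\log^C(1/\varepsilon))$, at most $\varepsilon T$ of the first $T$ rounds have both*
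$$|\Delta(z(x_t))|\ge\varepsilon\qquad\text{and}\qquad\operatorname{dist}(\hat y_t,A_{\sigma(z(x_t))})\ge\varepsilon.$$
*Here $C$ depends only on the modes, $\sigma,\Delta,n,K$. If the modes are pairwise disjoint, no replacement is needed.*

*(b) Suppose the family is not resolvable, and let $0<\eta<1$. There is $c>0$ such that the following holds for all large even $m$. For every SQ learner with $N/\xi^2\le2^{cm}$, there are a switching expert and an always-valid demonstrator for which the learned action is at distance at least $c$ from the valid set with probability at least $c/\sqrt m$.*

*The expert uses one mode on the slab $|\langle s,a\rangle/m|<1/m$ and one mode outside it. Outside the slab, the demonstrator's action probabilities are within a factor $1\pm\eta$ of a fixed distribution.*

The switching rule in (b) is that of Proposition 3.1. On the same rules and observations, the cost is thus $\exp(\mathrm{polylog}\,m)$ or $2^{\Omega(m)}$, depending only on how the modes intersect. The simplest hard family is $\{\text{left}\}$, $\{\text{left},\text{right}\}$, $\{\text{right}\}$.

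The failures in (b) are at distance at least $\gamma=1/m$ from the graph. So for $\varepsilon\asymp\sqrt\gamma$, no SQ learner improves the exponent of Theorem 2 by more than a logarithmic factor.

**Corollary 4.1.** *Let the modes be distinct finite sets, known only up to a permutation of their union. If they are pairwise disjoint, unmodified IBC has the guarantee of Theorem 4(a). If any two intersect, the lower bound of Theorem 4(b) applies.*

## 5 Theoretical Insight: Energies That Certify Learning

Each upper bound follows by exhibiting one energy that prefers every valid action to every invalid one, up to a small slack. Training need not converge to this energy.

**Lemma 5.** *Suppose $H$ has size at most $B$, and that losses $\ell_t\ge0$ and a slack $\delta\ge0$ satisfy*
$$H(x_t,y)-H(x_t,y_t)\ge\ell_t(y)-\delta\qquad\text{for all }t\text{ and all }y\in Y.$$
*Then IBC satisfies*
$$\frac1T\sum_{t=1}^T\ell_t(\hat y_t)\le(K+1)\Big(\delta+4^ne^B\sqrt{(K+4)/T}\Big).$$

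Approximating the distance to the graph, as in [1], leads to Theorem 2. The faster rate needs a different energy.

**Theorem 6.** *Let $g$ and $\Delta$ be as in Theorem 3. There is $C$ such that, for $0<\delta<1/3$, some polynomial $R$ of size at most $C\log^C(1/\delta)$ satisfies*
$$R(z,w)-R(z,g(z))\ge\Delta(z)^2|w-g(z)|_1-\delta\qquad\text{on }[-1,1]^{r+q}.$$

The sign of an energy's slope is unchanged by a positive factor. One can therefore clear denominators and exploit the fast convergence of rational approximation [11, 12]. This alone does not prove Theorem 6. In a layer of width $\gamma$, the resulting polynomial may have the wrong sign and magnitude $\exp(\Theta(\log^2\frac1\gamma))$, so a few demonstrations there could outweigh all others.

We build the polynomial in stages, magnifying the input of each stage by the denominators of the earlier ones. The result can become large only after every relevant sign has been resolved.

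Lemma 5 also suggests why overlap matters. If two actions are valid on one side of a surface, their energies must nearly agree there. If one becomes invalid on the other side, their energies must separate at once. Multiplying by a large factor would destroy the first property.

## 6 Related Work

**Implicit Models.** Ta et al. [2] and Singh et al. [3] identify the bias of the objective in [1], and [3] proves asymptotic guarantees for a corrected objective. Our guarantees concern minimizers, and need no model of the demonstrator's density. Marx et al. [4] and Henrion et al. [5] study minimizers of polynomials. The latter conjecture improved rates for discontinuous functions. For semialgebraic functions, Theorem 6 gives $\Delta^2$-weighted error $\exp(-D^{\Omega(1)})$ at degree $D$. Bianchini et al. [6] prove generalization bounds for implicit models of contact.

**Learning from Demonstrations.** Lemma 5 adapts the perceptron argument [7] and its structured forms [8, 9]. The observation kernel is from [10]. Joshi et al. [18] show that a number of correct demonstrations logarithmic in the size of the expert class suffices statistically. The class in Theorem 4(b) has $2^{O(m)}$ members, so its difficulty is computational.

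**Learning Discontinuous Functions.** Newman's approximation [11] underlies quasi-polynomial algorithms for intersections of halfspaces with a hard margin [13]. The dimension lower bound of [14] is a barrier to polynomial time with fixed features. Recent work treats soft margins [16] and distribution-free learning without a margin [17]. Closest to Theorem 6 is the work of Diakonikolas et al. [15]. They minimize hinge loss over polynomials of polylogarithmic degree to learn intersections of polynomial threshold functions under the Gaussian distribution. These results concern single-valued Boolean labels. Our inequality holds pointwise and applies to continuous, set-valued actions.

**Lower Bounds.** We use the Fourier method for statistical queries [20], its application to gradient training [21], and a standard dimension argument [22]. Theorem 1 exploits the known gap between correlational and general queries [23]. Hiding a region by perturbing label probabilities elsewhere is an idea from lower bounds for Massart noise [24, 25].

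## 7 Conclusion

InfoNCE training realizes the representational promise of implicit policies, and can be exponentially faster than explicit regression. For switching experts, the intersection pattern of the valid sets decides between quasi-polynomial and exponential cost. On the hard side, no change of architecture or loss helps within the SQ model.

# Appendix

## A Contributions Statement

1. A dichotomy for learning switching set-valued experts from arbitrary valid demonstrations (Theorem 4).
2. Finite-time guarantees for InfoNCE training with argmin inference (Theorems 2 and 3), and the energy construction behind the fast rate (Theorem 6).
3. An exponential separation between implicit and explicit training (Theorem 1).

## B Proofs

### B.1 Definitions and Preliminaries

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is. We use three classical results.

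- **Finiteness theorem** [26, Thm. 2.7.2]. An open semialgebraic subset of Euclidean space is a finite union of sets $\{P_1>0,\dots,P_l>0\}$ with polynomial $P_i$.
- **Łojasiewicz inequality** [26, Cor. 2.6.7]. Let $h,G$ be continuous semialgebraic functions on a compact semialgebraic set, with $h=0$ wherever $G=0$. Then $|h|^\nu\le c|G|$ for some integer $\nu\ge1$ and some $c$.
- **Jackson's theorem** [27]. On a cube of fixed dimension, an $L$-Lipschitz function is uniformly within $O(L/D)$ of a polynomial of degree $D$.

**Composition.** The Frobenius norm is multiplicative under tensor products, and $\|h\|$ is submultiplicative by the Leibniz rule. So if $R$ is a polynomial and $H_1,\dots,H_k$ have size at most $b$, then
$$\operatorname{size}R(H_1,\dots,H_k)\le2b\operatorname{size}R.\tag{1}$$
The same holds when the $H_i$ are ordinary polynomials.

**Features.** Explicitly,
$$\phi(x,y)=\Big(\bigoplus_{k\ge0}2^{-(k+1)/2}x^{\otimes k}\Big)\otimes\bigotimes_{i=1}^n\frac{(1,\mathbf 1_{[-1,y_i]})}{\sqrt3},$$
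where each action factor lies in $\mathbb R\oplus L^2[-1,1]$. Thus $\|\phi\|\le1$.

Apply $h(t)=h(-1)+\int_{-1}^th'$ in each action coordinate. This represents a smooth $h(y)$ by a vector of norm at most $6^{n/2}\|h\|$. The function $\langle T,x^{\otimes k}\rangle$ is represented with norm $2^{(k+1)/2}\|T\|_F$. Hence
$$\operatorname{size}H\le B\quad\Longrightarrow\quad H=E_{\theta^*}\text{ for some }\theta^*\text{ with }\|\theta^*\|\le4^ne^B.\tag{2}$$

**Inference.** The function $E_{\theta_t}(x,\cdot)$ is a combination of at most $(K+1)t$ products $\prod_i(2+\min(y_i,y_i'))$. On each cell of the grid formed by the coordinates of the points $y'$, it is affine in each variable. Its minimum is therefore attained at one of at most $((K+1)t+2)^n$ grid vertices.

### B.2 Upper Bounds

**Proof of Lemma 5.** In round $t$, put
$$D_j=E_{\theta_t}(x_t,\tilde y^j)-E_{\theta_t}(x_t,y_t),\qquad p_j=\frac{e^{-D_j}}{1+\sum_ie^{-D_i}}.$$
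The update is $\theta_{t+1}=\theta_t+d_t$, where
$$d_t=\sum_jp_j\big(\phi(x_t,\tilde y^j)-\phi(x_t,y_t)\big).$$
We have $\|d_t\|\le2$ and
$$\langle\theta_t,d_t\rangle=\sum_jp_jD_j\le\sum_{j:D_j>0}D_je^{-D_j}\le K/2.$$
It follows that $\|\theta_{T+1}\|^2\le(K+4)T$.

Since $\tilde y^1=\hat y_t$ minimizes the energy, $p_1\ge1/(K+1)$. Take $\theta^*$ from (2). The hypothesis, together with $\ell_t\ge0$ and $\sum_jp_j\le1$, gives
$$\langle\theta^*,d_t\rangle\ge\frac{\ell_t(\hat y_t)}{K+1}-\delta.$$
Sum over $t$ and apply Cauchy–Schwarz to $\langle\theta^*,\theta_{T+1}\rangle$. ∎

This argument tolerates inexact gradients. Suppose each update is the population mean of $d_t$ plus an error of norm at most $1/T$. Then $\|\theta_t\|\le3T$, so $\|\theta_{T+1}\|^2\le(K+15)T$. The errors change $\langle\theta^*,\theta_{T+1}\rangle$ by at most $\|\theta^*\|$. The expected loss obeys the same bound up to constants.

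**Proof of Theorem 2.** Let $\mathcal G$ be the graph of $F$. By Jackson's theorem, a polynomial $P$ of degree $O(1/\gamma)$ is within $1/4$ of $\min(1,\operatorname{dist}(\cdot,\mathcal G)/\gamma)$ on $[-1,1]^{r+n}$. Then $P_1=\frac23(P+\frac14)$ takes values in $[0,1]$. It is at most $1/3$ on $\mathcal G$, and at least $2/3$ at distance $\gamma$ or more from $\mathcal G$.

Let $R=\Pr[\mathrm{Bin}(L,P_1)>L/2]$, a polynomial of degree at most $L$ in $P_1$ with values in $[0,1]$. By Hoeffding's inequality, some $L=O(\log\frac1\delta)$ gives $R\le\delta/2$ on $\mathcal G$ and $R\ge1-\delta/2$ at distance $\gamma$ or more.

A polynomial of degree $D$ bounded by 1 on a fixed-dimensional cube has coefficient sum $e^{O(D)}$, by expansion in Chebyshev polynomials. By (1), $H=R(z(x),y)$ has size $O(b\gamma^{-1}\log\frac1\delta)$. Apply Lemma 5 with $\delta=\varepsilon/(2K+2)$ and $\ell_t(y)=\mathbf 1\{\operatorname{dist}((z(x_t),y),\mathcal G)\ge\gamma\}$. ∎

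The next lemma is the main construction.

**Lemma 7.** *Let $G:\mathbb R^k\to\mathbb R$ be built from the coordinates using max and min, and let $0<\alpha\le1$. For $0<\delta<1/3$ there is a polynomial $Q$ of size $O_{G,\alpha}\big((\log\frac1\delta)^{2^k}\big)$ such that*
$$\operatorname{sgn}G(v)\cdot Q(v)\ge1-\delta|G(v)|^{-\alpha}$$
*for all $v\in[-1,1]^k$ with $G(v)\ne0$.*

**Proof.** Constants below depend only on $G$ and $\alpha$.

*Step 1: Newman's polynomials.* Let $e_L$ and $o_L$ be the even and odd parts of
$$N_L(t)=\prod_{l=0}^L(1+2^{-l}t)^2.$$
The coefficients of $N_L$ are nonnegative and its constant term is 1. Hence, for every $L$,
$$1\le e_L(t)\le\exp(4|t|).\tag{3}$$
For $t>0$, the ratio $N_L(-t)/N_L(t)$ lies in $[0,1)$. If $1\le t\le2^L$, some $2^{-l}t$ lies in $[1,2)$, so the ratio is at most $1/9$. Thus $o_L(t)/e_L(t)$ has the sign of $t$ and modulus at most 1. Its modulus is at least $4/5$ when $1\le|t|\le2^L$.

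*Step 2: construction.* Fix a polynomial $P$, of degree $D\ge1$, with $|P-4G|\le1$ on $[-2^k,2^k]^k$. Put $M=\lceil kD/\alpha\rceil$. Let $u=v/\gamma$, where $\gamma\in(0,1/3)$ is chosen at the end.

Set $W_0=1$. For $j=1,\dots,k$ and $S\subseteq[k]$ with $|S|=j$, define
$$t_S=W_{j-1}^M\prod_{i\in S}u_i,\qquad\rho_S=\frac{o_{L_j}(t_S)}{e_{L_j}(t_S)},\qquad W_j=W_{j-1}\prod_{|S|=j}e_{L_j}(t_S).$$
Here $L_j\ge0$ is the least integer such that all these $|t_S|$ are at most $2^{L_j}$ for $v\in[-1,1]^k$. With $\rho_\emptyset=1$, put
$$\zeta_i=\sum_{S\not\ni i}\rho_S\,\rho_{S\cup\{i\}},\qquad Q=W_k^D\,P(\zeta).$$
Every term of $\zeta_i$ is zero or has the sign of $u_i$, and $|\zeta_i|\le2^k$.

Each $\zeta_i$ has degree at most one in each $\rho_S$. Since $W_k$ is the product of all the denominators, $Q$ is a fixed polynomial in the quantities $e_{L_j}(t_S)$ and $o_{L_j}(t_S)$.

Suppose $W_{j-1}$ has size $O(\Lambda)$ as a polynomial in $v$, where $\Lambda\ge\log(1/\gamma)$. Then $t_S$ has size $O(\Lambda)$ and $L_j=O(\Lambda)$. By (1), the polynomials $e_{L_j}(t_S)$, $o_{L_j}(t_S)$ and $W_j$ have size $O(\Lambda^2)$. Therefore $Q$ has size $O((\log\frac1\gamma)^{2^k})$.

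*Step 3: which signs are resolved.* Fix $v$ with $G(v)\ne0$. Relabel the coordinates so that $|u_1|\ge\dots\ge|u_k|$. Put $\tau_0=W_{-1}=1$ and
$$\tau_l=\max_{|S|=l}|t_S|=W_{l-1}^M|u_1\cdots u_l|.$$
Then
$$\tau_l=\tau_{l-1}\,|u_l|\,(W_{l-1}/W_{l-2})^M.\tag{4}$$
Let $j$ be the first index with $\tau_j<1$. If there is none, set $j=k+1$ and $u_{k+1}=0$. For $i<j$, the term of $\zeta_i$ with $S=\{1,\dots,i-1\}$ has modulus at least $16/25$. Hence
$$\operatorname{sgn}(u_i)\,\zeta_i\ge1/2\qquad(i<j).\tag{5}$$

*Case 1: $|G(u)|>|u_j|$.* Suppose $G(u)=c>0$. Whether $G(u)\ge c$ is a monotone Boolean function of the events $u_i\ge c$. Each such event forces $i<j$, and so forces $\zeta_i\ge1/2$ by (5). The same Boolean function then gives $G(\zeta)\ge1/2$. Thus $P(\zeta)\ge1$, and $Q\ge1$ because $W_k\ge1$. Symmetrically, $G(u)<0$ gives $Q\le-1$.

*Case 2: $|G(u)|\le|u_j|$.* Since $\tau_j<1\le\tau_{j-1}$, equation (4) gives $|u_j|<1$. For $l\ge j$, equations (3) and (4) give
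$$W_l/W_{l-1}\le\exp(2^{k+2}\tau_l),\qquad\tau_{l+1}\le\tau_l\exp(2^{k+2}M\tau_l)\quad(l<k).$$
Starting from $\tau_j<1$, all of $\tau_j,\dots,\tau_k$ are bounded by a constant. So $W_k\le C_1W_{j-1}$. The inequality $\tau_j<1$ also gives
$$W_{j-1}^M<|u_j|^{-j}\le|G(u)|^{-k}.$$
Since $|G(u)|<1$, $kD/M\le\alpha$ and $P(\zeta)$ is bounded, we obtain $|Q|\le C_2|G(u)|^{-\alpha}$.

In both cases,
$$\operatorname{sgn}G(v)\cdot Q(v)\ge1-(1+C_2)\gamma^\alpha|G(v)|^{-\alpha}.$$
The constant $C_2$ does not depend on $\gamma$. Take $\gamma=(\delta/(1+C_2))^{1/\alpha}$. ∎

**Proof of Theorem 6.** Adding one polynomial per coordinate reduces the claim to $q=1$. Extend $g$ to $\mathbb R^r$ by composing it with the nearest-point projection onto the cube.

Let $U_\pm$ be the interior of $\{(z,w):\pm(w-g(z))>0\}$. These sets are disjoint, open and semialgebraic. By the finiteness theorem, $U_\pm=\{G_\pm>0\}$, where each $G_\pm$ is a maximum of minima of polynomials.

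The difference $G_+-G_-$ is positive on $U_+$ and negative on $U_-$. Moving the subtraction inside the maxima and minima writes it as $G(v(z,w))$, with $G$ as in Lemma 7 and $v$ a polynomial map. Rescale so that $v$ maps the cube into $[-1,1]^k$.

Let $h(z,w)=\Delta(z)^2|w-g(z)|$. This semialgebraic function is continuous on the cube, because $g$ is bounded and $\Delta$ vanishes at its discontinuities. Where $h>0$, the map $g$ is continuous at $z$, so $(z,w)\in U_+\cup U_-$. At such points $G(v)$ is nonzero and has the sign of $w-g(z)$. The Łojasiewicz inequality gives $h^\nu\le c|G(v)|$.

Apply Lemma 7 with $\alpha=1/(2\nu)$ and slack $\delta'$, and multiply by $\Delta(z)^2$. For $w\ne g(z)$ this gives
$$\operatorname{sgn}(w-g(z))\,\Delta(z)^2Q(v(z,w))\ge\Delta(z)^2-c'\delta'|w-g(z)|^{-1/2},\tag{6}$$
where $c'$ depends only on $g$ and $\Delta$. When $\Delta(z)=0$, (6) is trivial. Define
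$$R(z,w)=\Delta(z)^2\int_0^wQ(v(z,t))\,dt.$$
Integrating (6) between $g(z)$ and $w$ yields
$$R(z,w)-R(z,g(z))\ge\Delta(z)^2|w-g(z)|-2\sqrt2\,c'\delta'.$$
Take $\delta'$ to be a small constant multiple of $\delta$. The size bound follows from Lemma 7 and (1). ∎

**Proof of Theorem 3.** Take $R$ from Theorem 6 with $\delta=\varepsilon/(2K+2)$, and set $H(x,y)=R(z(x),\Phi(x,y))$. By (1), its size is $O(b\log^C\frac1\varepsilon)$. Whichever valid action is demonstrated, $H(x_t,y_t)=R(z(x_t),g(z(x_t)))$. So Lemma 5 applies with
$$\ell_t(y)=\Delta(z(x_t))^2\,|\Phi(x_t,y)-g(z(x_t))|_1.\qquad∎$$

**Proof of Theorem 4(a).** Suppose first that the modes are pairwise disjoint. We may assume $\varepsilon$ is smaller than the distance between any two of them. By mollification, choose smooth $\beta_i:Y\to[0,1]$ that equal 1 on $A_i$, vanish at distance $\varepsilon$ or more from $A_i$, and satisfy $\|\beta_i\|=O(\varepsilon^{-n})$.

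Let $\Phi=(\beta_1,\dots,\beta_p)$, and let $g(z)$ be the $\sigma(z)$-th standard basis vector. Every demonstration satisfies $\Phi=g$. Every action at distance at least $\varepsilon$ from the active mode has $|\Phi-g|_1\ge1$. Theorem 3, with accuracy $\varepsilon^3$ and size bound $b+O(\log\frac1\varepsilon)$, proves the claim.

In the general resolvable case, the unions of different components are disjoint. A demonstration therefore identifies the active component. After replacement, the data come from a switching expert whose modes are distinct singletons. Its rule has no new discontinuities, and its action is valid for the original expert. The disjoint case applies. ∎

### B.3 Separation and Lower Bounds

Inner products and norms of functions of $a$ are taken under the uniform distribution on $\{\pm1\}^m$.

**Lemma 8.** *Suppose every Fourier coefficient of $h:\{\pm1\}^m\to\mathbb R$ has modulus at most $\lambda$. Let $h_s(a)=h(s_1a_1,\dots,s_ma_m)$ with $s$ uniform. For every fixed function $v$ and fixed linear space $V$,*
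$$\Pr_s\big[|\langle h_s,v\rangle|>\xi\|v\|\big]\le\lambda^2/\xi^2,\qquad\mathbb E_s\|\operatorname{Proj}_Vh_s\|^2\le\lambda^2\dim V.$$

**Proof.** We have $\langle h_s,v\rangle=\sum_S\hat h(S)\hat v(S)\prod_{i\in S}s_i$. Its second moment is $\sum_S\hat h(S)^2\hat v(S)^2\le\lambda^2\|v\|^2$. Markov's inequality gives the first claim. Summing over an orthonormal basis of $V$ gives the second. ∎

We bound Fourier coefficients using the identity
$$e^{i\omega\sum_ja_j}=\prod_j(\cos\omega+ia_j\sin\omega).\tag{7}$$
Every coefficient of (7) has modulus at most $\max(|\cos\omega|,|\sin\omega|)^m$.

**Proof of Theorem 1.** Write $f(u)$ for the expert's action. Since $u$ is odd, $|f(u)|=(2+u/m)/(3\sqrt2)$. Hence $\|f_s\|^2\ge2/9$, and different values of $u$ give actions more than $1/(3m)$ apart.

(a) Put $\rho=\min(\varepsilon,1/(3m))$. For each odd $v\in[-m,m]$, choose a smooth $\beta_v:Y\to[0,1]$ that equals 1 at $f(v)$, vanishes at distance $\rho$ or more from $f(v)$, and has norm $O(1/\rho)$ in the sense of Sec. 2. Let
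$$H(x,y)=\sum_v\beta_v(y)\big((u-v)^2-1\big),\qquad u=\sqrt m\,\langle s,x\rangle.$$
Only the term $v=u$ can be negative. So $H\ge-1$, with equality at $y=f(u)$, and $H\ge0$ when $|y-f(u)|\ge\rho$. The size of $H$ is $O(\log(m/\varepsilon))$. Apply Lemma 5 with $\delta=0$ and $\ell_t(y)=\mathbf 1\{|y-y_t|\ge\varepsilon\}$.

(b) At $\omega=\pi/4$, all coefficients of (7) have modulus $2^{-m/2}$. The factor $(2+\sum_ja_j/m)/3$ is a convex combination of characters, so multiplying by it preserves this upper bound. Lemma 8 therefore applies to $f_s$ with $\lambda^2=2^{-m}$. For the given space $V$,
$$\mathbb E_s\operatorname{dist}(f_s,V)^2\ge\tfrac29-2^{-m}\dim V\ge\tfrac19.$$

(c) Condition on the learner's randomness. The true partial derivative is $\langle F_\theta,\partial_iF_\theta\rangle-\langle f_s,\partial_iF_\theta\rangle$. Consider the run in which every answer is just the first term. This run does not depend on $s$. It determines $N$ functions $\partial_iF_\theta$ and a final policy $F$.

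By Lemma 8, with probability at least $1-(N+1)2^{-m}/\xi^2\ge1/2$, each of these $N+1$ functions $v$ satisfies $|\langle f_s,v\rangle|\le\xi\|v\|$. On that event all the answers are permitted, and
$$\|F-f_s\|^2\ge\|f_s\|^2-2\xi\|F\|+\|F\|^2\ge\tfrac29-\xi^2>\tfrac19.\qquad∎$$

**A hidden spike.** For the remaining proofs $m$ is even, so $u=\langle s,a\rangle$ is even. Given $0<\beta\le\pi/4$, define
$$\psi(u)=\frac1{\pi-2\beta}\int_\beta^{\pi-\beta}\cos\frac{\omega u}2\,d\omega,\qquad\psi_s(a)=\psi(\langle s,a\rangle).$$
For even $u\ne0$, the integral of $\cos(\omega u/2)$ over $[0,\pi]$ vanishes. Hence
$$\psi(0)=1,\qquad|\psi(u)|\le\frac{2\beta}{\pi-2\beta}\quad(u\ne0).\tag{8}$$
By (7), Lemma 8 applies to $\psi_s$ with $\lambda=\cos^m(\beta/2)$. We also use the central binomial estimate $\Pr[\langle s,a\rangle=0]\ge1/\sqrt{2m}$, valid when either vector is uniform and the other is fixed.

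**Proof of Proposition 3.1.** Take $\beta=\pi/4$. Then $\|\psi_s\|\le1$ and $\langle f_s,\psi_s\rangle\ge1/\sqrt{2m}$. If $F\in V$ has $\|F-f_s\|^2\le1/(8m)$, then $\|F\|\le2$ and $\langle F,\psi_s\rangle\ge1/\sqrt{8m}$. So $\|\operatorname{Proj}_V\psi_s\|^2\ge1/(32m)$ for every $s$. Lemma 8 gives $\dim V\ge\lambda^{-2}/(32m)$. ∎

**Proof of Theorem 4(b).**

*Step 1: a local obstruction.* We claim that for some $i$, the modes meeting $A_i$, including $A_i$ itself, have no common point. Otherwise any two modes that meet a third also meet each other, so intersection is a transitive relation. Each component then consists of the modes meeting one of its members, and so has a common point. This contradicts the hypothesis.

Fix such an $i$, and let $J=\{j:A_j\cap A_i\ne\emptyset\}$. By compactness,
$$c_0=\min_{y\in Y}\max_{j\in J}\operatorname{dist}(y,A_j)>0.$$
Choose $y^j\in A_j\cap A_i$ for each $j\in J$. Let $\mu$ be the law of $y^j$ when $j$ is uniform on $J$.

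*Step 2: the instances.* Instance $(s,j)$ uses mode $A_j$ on the slab and mode $A_i$ outside it. The observations in the slab are exactly those with $\langle s,a\rangle=0$. Choose $\beta$ so that the bound in (8) is at most $\eta/p$. Given $a$, the demonstrator draws from
$$(1-\psi_s(a))\,\mu+\psi_s(a)\,\delta_{y^j}.$$
On the slab this is the point mass at $y^j\in A_j$. Outside the slab, index $l$ has weight
$$\frac{1+\psi_s(a)\big(|J|\,\mathbf 1\{l=j\}-1\big)}{|J|},$$
which is within a factor $1\pm\eta$ of $1/|J|$. So the formula defines a probability distribution there, supported on $A_i$. Every demonstration is valid.

*Step 3: the queries reveal nothing.* In the *null run*, each query is answered by its mean when $y\sim\mu$ is independent of $a$. For a query $\chi$, the true mean differs from the null mean by $\langle\psi_s,v\rangle$, where
$$v(a)=\chi(x,y^j)-\int\chi(x,y)\,d\mu(y),\qquad\|v\|\le2.$$
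Let the oracle return the null answer whenever it is permitted. Draw $s$ and $j$ uniformly and independently. By Lemma 8, the actual run differs from the null run with probability at most $4N\lambda^2/\xi^2$.

*Step 4: the null policy fails.* At a fresh observation, the action $\hat y$ of the null policy is independent of $(s,j)$. Condition on $a$ and $\hat y$. The observation lies in the slab with probability at least $1/\sqrt{2m}$. Independently, $\operatorname{dist}(\hat y,A_j)\ge c_0$ with probability at least $1/p$. The actual policy thus suffers both events with probability at least
$$\frac1{p\sqrt{2m}}-\frac{4N}{\xi^2}\cos^{2m}\frac\beta2.$$
For small $c$ and large $m$, this is at least $1/(2p\sqrt{2m})$. Some fixed instance $(s,j)$ attains this bound. Decreasing $c$ if necessary proves the theorem.

On the failure event, the feature $z=\langle s,a\rangle/m$ equals 0. The distance from $(z,\hat y)$ to the expert's graph is then at least $\min(c_0,1/m)$, which is $1/m$ for large $m$. ∎

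**Proof of Corollary 4.1.** The disjoint case is Theorem 4(a). Otherwise choose intersecting modes $A,A'$ with $A\not\subseteq A'$. Permutations of $A$ carry $A'$ to sets that meet $A$, and each point of $A$ is missed by one of these sets. So $A$ and these images have no common point. Apply Steps 2–4 above with $A_i=A$ and with these sets as the modes indexed by $J$. Each instance uses only $A$ and one image of $A'$, so it belongs to a single permuted copy of the family. ∎

## C Limitations

The upper bounds concern a fixed kernel and do not analyze the deep networks used in [1]. Inference is exponential in the action dimension. The exponent $C$ in Theorem 3 grows exponentially with the number of polynomials used to describe $g$, so that bound is asymptotic and not a practical estimate.

Theorems 1(c) and 4(b) assume adversarially inexact queries and do not cover arbitrary computation on individual samples. Theorem 1(c) concerns squared loss and does not separate IBC from mixture density networks. Theorem 4(b) uses the demonstrator's freedom to vary its probabilities slightly, and says nothing about demonstrators whose randomization is itself simple.

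The dichotomy is complete for fixed modes. For modes that move with the observation, Theorem 3 gives a sufficient condition for fast learning, and a full classification remains open.
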